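# Branching Hybrid Methods for Variational Inequalities and Countable Families of Compact-Valued Nonexpansive Mappings without the Endpoint Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam and Plubtieng proved that two hybrid methods in Hilbert space converge strongly to a common solution of an inverse-strongly-monotone variational inequality and countably many nonexpansive fixed point problems. We extend their theorems to mappings with compact values. We assume that a common solution exists. We do not assume the usual endpoint condition, nonexpansiveness of the best approximation operators, or convexity of the solution set. The methods branch, and for single-valued data they reduce to the original schemes.

The family must satisfy a condition which is equivalent to the NST\*-condition in the single-valued case, and which always holds after a suitable enumeration with repetitions. The hybrid iterates then approach, in norm, the set of solutions nearest to the anchor. They converge if this set is a singleton, as it is for a generic anchor. For every anchor and every $\varepsilon>0$, a shrinking variant converges strongly to a solution whose distance from the anchor is minimal up to $\varepsilon$. No deterministic method based on evaluations can achieve this with $\varepsilon=0$, or with bounded closed convex values in place of compact ones.

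**AMS Subject Classification:** 47H04, 47H09, 47H10, 47J25

**Key Words:** set-valued nonexpansive mapping, endpoint condition, variational inequality, hybrid method, shrinking projection method, countable family

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\mathcal K(D)$ for the family of nonempty compact subsets of $D$, $d(x,D)$ for the distance from $x$ to $D$, and $\mathsf H$ for the Hausdorff distance. Single-valued mappings are identified with mappings whose values are singletons.

A mapping $S:C\to\mathcal K(H)$ is *nonexpansive* if
$$\mathsf H(Sx,Sx')\le\|x-x'\|\qquad(x,x'\in C).$$
Its fixed point set is $F(S)=\{x\in C:x\in Sx\}$.

For $\alpha>0$, we call $A:C\to\mathcal K(H)$ *weakly $\alpha$-inverse-strongly monotone* if for all $x,x'\in C$ and $\xi\in Ax$ there exists $\xi'\in Ax'$ with
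$$\langle \xi-\xi',x-x'\rangle\ge\alpha\|\xi-\xi'\|^2.\tag{1.1}$$
The order of the quantifiers is borrowed from the one-sided Lipschitz condition for differential inclusions [6]. For single-valued $A$ this is the usual inverse-strong monotonicity. A set-valued $A$ of this kind need not be monotone. The solution set of the variational inequality is
$$VI(C,A)=\{p\in C:\text{ some }\xi\in Ap\text{ satisfies }\langle \xi,v-p\rangle\ge0\text{ for all }v\in C\}.$$

The hybrid method goes back to Haugazeau [7]. It was developed by Bauschke and Combettes [2] and by Nakajo and Takahashi [15]. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [21]. For single-valued $A$ and $S_n$, Kumam and Plubtieng [9] studied the scheme
$$\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)S_nP_C(x_n-\lambda_nAx_n),\\
C_n=\{p\in C:\|y_n-p\|\le\|x_n-p\|\},\\
Q_n=\{p\in C:\langle x_n-p,x_0-x_n\rangle\ge0\},\\
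x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}\tag{1.2}$$
where $x_0\in C$. They used the *NST\*-condition* of [14]: whenever $\{v_n\}\subset C$ is bounded, $\|v_{n+1}-v_n\|\to0$ and $\|v_n-S_nv_n\|\to0$, all weak cluster points of $\{v_n\}$ belong to $\bigcap_nF(S_n)$.

**Theorem 1.1** ([9, Theorem 3.1]). *Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, that the nonexpansive mappings $S_n:C\to C$ satisfy the NST\*-condition, and that $\mathcal F=\bigcap_nF(S_n)\cap VI(C,A)\neq\emptyset$. If $0<\alpha_n\le c<1$ and $0<a<\lambda_n<b<2\alpha$, then the sequence (1.2) converges strongly to $P_{\mathcal F}x_0$.*

The same conclusion holds for the shrinking projection method [9, Theorem 3.5]. Recent developments include stochastic Haugazeau methods [12] and hybrid methods for countable systems in Banach spaces [22]. These methods, like (1.2), enclose the whole solution set in one convex set at each step.

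For set-valued mappings, such an enclosure is obtained from an extra hypothesis. One assumes either the *endpoint condition* $S_np=\{p\}$ at the solutions, or that the best approximation operators $x\mapsto\{s\in S_nx:\|x-s\|=d(x,S_nx)\}$ are themselves nonexpansive or quasi-nonexpansive. See Song and Wang [19], Shahzad and Zegeye [18] and, closest to the present setting, Cholamjiak and Suantai [3].

Without such a hypothesis the situation changes. Every nonempty compact set is the fixed point set of a constant mapping, and Pietramala [17] showed that Browder's convergence theorem does not carry over. For operators built from finitely many averaged mappings, Dao and Tam [5] obtained local convergence.

A small example shows what goes wrong in (1.2). Take $C=\mathbb R$, $A=0$ and $x_0=0$. Let $S_n\equiv\{-1,1\}$ for even $n$ and $S_n\equiv\{e\}$ for odd $n$, where $e=\pm1$. Then $\mathcal F=\{e\}$. Each choice of a value in $S_0x_0$ produces a cut that discards one of $\pm1$, and $S_0$ does not reveal which one must be kept.

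In this paper we remove the extra hypothesis by keeping several cuts as alternatives. This produces a tree, in which each edge is one step of the hybrid or the shrinking method. Let $A$ satisfy (1.1), let the $S_n$ be compact-valued and nonexpansive, and let $\mathcal F\ne\emptyset$. Under the parameter bounds of Theorem 1.1 we prove the following.

1. Under condition (U) of Section 2, which extends the NST\*-condition, the hybrid iterates approach the set of nearest solutions in norm (Theorem 3.2). Theorem 1.1 is a special case, with the same iterates.
2. Under a weaker pointwise condition (P), a shrinking method converges strongly, for every anchor, to a solution that is nearest up to a prescribed $\varepsilon>0$ (Theorem 3.4).
3. In the second result, neither the tolerance $\varepsilon$ nor the compactness of the values can be dropped, for any deterministic method based on evaluations (Theorem 3.6).
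4. Every countable family satisfies (U) when suitably enumerated with repetitions (Theorem 4.1).

We know of no earlier strong convergence theorem for this class of problems. The tree may grow exponentially with its depth, and we claim no rate of convergence.

Three classical devices are used: branch and bound with disjunctive cuts [11, 1], hysteresis switching [13], and resisting oracles [16].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, and $\mathbb N=\{0,1,2,\dots\}$. If $D$ is nonempty, closed and convex and $x=P_Du$, then
$$\langle x-p,u-x\rangle\ge0\qquad(p\in D).\tag{2.1}$$
The *Kadec–Klee property* says that $v_j\rightharpoonup v$ and $\|v_j\|\to\|v\|$ imply $v_j\to v$. *König's lemma* says that an infinite rooted tree in which each node has finitely many children contains an infinite branch.

For a nonexpansive $S$ we have
$$|d(x,Sx)-d(x',Sx')|\le2\|x-x'\|.\tag{2.2}$$

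**Lemma 2.1** (Lami Dozo [10]). *Let $S:C\to\mathcal K(H)$ be nonexpansive. If $v_j\in C$, $v_j\rightharpoonup v$ and $d(v_j,Sv_j)\to0$, then $v\in Sv$.*

*Proof.* Let $s_j\in Sv$ be nearest to $v_j$. Then $\|v_j-s_j\|\le d(v_j,Sv_j)+\|v_j-v\|$. Along a subsequence, $s_j\to s\in Sv$. Along this subsequence,
$$\|v-s\|^2=\lim_j\big(\|v_j-s\|^2-\|v_j-v\|^2\big)\le0.\qquad\square$$

**Lemma 2.2.** *Let $A:C\to\mathcal K(H)$ be weakly $\alpha$-inverse-strongly monotone and let $0<a\le b<2\alpha$. For $\lambda\in[a,b]$ put*
$$G_\lambda x=\{P_C(x-\lambda\xi):\xi\in Ax\}.$$

(i) *$G_\lambda:C\to\mathcal K(C)$ is nonexpansive, and $F(G_\lambda)=VI(C,A)$.*

(ii) *For $x\in C$ and $p\in VI(C,A)$ there is $z\in G_\lambda x$ with*
$$\|z-p\|^2+\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-z\|^2\le\|x-p\|^2.$$

(iii) *If $v_j\in C$, $v_j\rightharpoonup v$, $\lambda_j\in[a,b]$ and $d(v_j,G_{\lambda_j}v_j)\to0$, then $v\in VI(C,A)$.*

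*Proof.* (i) The values of $G_\lambda$ are continuous images of compact sets. For $\xi,\xi'$ as in (1.1),
$$\|(x-\lambda\xi)-(x'-\lambda\xi')\|^2\le\|x-x'\|^2-\lambda(2\alpha-\lambda)\|\xi-\xi'\|^2.$$
Since $P_C$ is nonexpansive and $x,x'$ may be interchanged, $G_\lambda$ is nonexpansive. Finally, $p=P_C(p-\lambda\xi)$ holds exactly when $\langle\xi,v-p\rangle\ge0$ for all $v\in C$.

(ii) Choose $\xi_p\in Ap$ with $p=P_C(p-\lambda\xi_p)$. By (1.1) there is $\xi\in Ax$ such that $\eta=\xi-\xi_p$ satisfies $\langle\eta,x-p\rangle\ge\alpha\|\eta\|^2$. Put $z=P_C(x-\lambda\xi)$. Firm nonexpansiveness of $P_C$ gives $\|z-p\|^2\le\langle x-p-\lambda\eta,z-p\rangle$, that is,
$$\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2-2\lambda\langle\eta,z-p\rangle.$$
It remains to note that
$$-\langle\eta,z-p\rangle\le-\alpha\|\eta\|^2+\|\eta\|\,\|x-z\|\le\frac{\|x-z\|^2}{4\alpha}.$$

(iii) Inequality (1.1) implies $\|\xi-\xi'\|\le\|x-x'\|/\alpha$. Hence the sets $Av_j$ lie in a common ball about $0$, say of radius $M$. Pass to a subsequence with $\lambda_j\to\lambda\in[a,b]$. Then
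$$d(v_j,G_\lambda v_j)\le d(v_j,G_{\lambda_j}v_j)+M|\lambda_j-\lambda|\to0.$$
Now apply (i) and Lemma 2.1. $\square$

We consider two conditions on a sequence of nonexpansive mappings $S_n:C\to\mathcal K(C)$.

**(U)** If $v_j\in C$, $v_j\rightharpoonup v$, $n_j\to\infty$, and $d(v_j,S_{n_j-l}v_j)\to0$ as $j\to\infty$ for each fixed $l\ge1$, then $v\in\bigcap_nF(S_n)$.

**(P)** If $v\in C$ and $d(v,S_nv)\to0$, then $v\in\bigcap_nF(S_n)$.

Taking $v_j=v$ and $n_j=j$ shows that (U) implies (P).

**Lemma 2.3.** *For single-valued nonexpansive mappings $S_n:C\to C$ with a common fixed point, (U) is equivalent to the NST\*-condition.*

*Proof.* Assume (U). Let $\{v_n\}$ be as in the NST\*-condition, with $v_{n_j}\rightharpoonup v$. For fixed $l$ we have $\|v_{n_j}-v_{n_j-l}\|\to0$. By (2.2), $\|v_{n_j}-S_{n_j-l}v_{n_j}\|\to0$. Thus $v$ is a common fixed point.

Conversely, assume the NST\*-condition, and let $v_j,n_j,v$ be as in (U). After passing to a subsequence we have, for $j\ge1$,
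$$n_j-2j-1>n_{j-1},\qquad \|v_j-S_{n_j-l}v_j\|\le1/j\quad(1\le l\le2j+1).$$
Fix a common fixed point $p$, and put $c_j=n_j-j-1$. For $|n-c_j|\le j$ define
$$w_n=(1-t)p+tv_j,\qquad t=1-|n-c_j|/j.$$
For all other $n$ put $w_n=p$. Then $\{w_n\}$ is bounded, $\|w_{n+1}-w_n\|\to0$, and $w_{c_j}=v_j$.

For $|n-c_j|\le j$, write $L=\|v_j-p\|$. Then
$$\begin{aligned}
\|S_nw_n-w_n\|^2&=(1-t)\|S_nw_n-p\|^2+t\|S_nw_n-v_j\|^2-t(1-t)L^2\\
&\le(1-t)t^2L^2+t\big((1-t)L+1/j\big)^2-t(1-t)L^2\\
&\le 2L/j+1/j^2.
\end{aligned}$$
So the NST\*-condition applies to $\{w_n\}$, which has $v$ as a weak cluster point. $\square$

## 3. Main Theorems

The convergence theorems of this section share the following hypotheses.

**(H)** The mapping $A:C\to\mathcal K(H)$ is weakly $\alpha$-inverse-strongly monotone, each $S_n:C\to\mathcal K(C)$ is nonexpansive, and
$$\mathcal F:=\bigcap_nF(S_n)\cap VI(C,A)\ne\emptyset.$$
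The parameters satisfy $0\le\alpha_n\le c<1$, $0<a\le\lambda_n\le b<2\alpha$ and $0<\mu\le\mu_0:=1-b/(2\alpha)$. If $A$ and all the $S_n$ are single-valued, $\mu=0$ is also allowed.

Fix an anchor $u\in H$ and put
$$\delta=d(u,\mathcal F),\qquad \mathcal N=\{p\in\mathcal F:\|p-u\|=\delta\}.$$
By Lemmas 2.1 and 2.2, $\mathcal F$ is weakly sequentially closed. Hence $\mathcal N\neq\emptyset$.

**The cuts.** For $x\in C$ and $n\in\mathbb N$ let
$$\Gamma_n(x)=\{(z,s):z\in G_{\lambda_n}x,\ s\in S_nz\}.$$
This set is compact. Indeed, any sequence $(z_j,s_j)$ in it has a subsequence with $z_j\to z\in G_{\lambda_n}x$. Along that subsequence $d(s_j,S_nz)\to0$, and $S_nz$ is compact.

To each pair $(z,s)\in\Gamma_n(x)$ attach the point $y=\alpha_nx+(1-\alpha_n)s$ and the affine function
$$h_{z,s}(p)=\|y-p\|^2-\|x-p\|^2+\mu(1-\alpha_n)\|x-z\|^2.$$

Given $p\in\mathcal F$, take $z$ from Lemma 2.2(ii), and let $s\in S_nz$ be nearest to $p$. Since $p\in S_np$, we have $\|s-p\|\le\|z-p\|$. Therefore
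$$\|s-p\|^2+\mu_0\|x-z\|^2\le\|x-p\|^2.\tag{3.1}$$
By convexity of the squared norm, $h_{z,s}(p)\le0$. The pair $(z,s)$ depends on $p$, which is why the method has to branch.

**Finite samples.** We use a radius $\rho$, tolerances $\theta_n$ and finite sets $\Gamma_n'(x)\subset\Gamma_n(x)$, chosen in one of two ways.

(a) In general, take any finite $\rho>d(u,C)$ and any $\theta_n>0$ with $\theta_n\to0$. Let $M$ bound both $\rho+\|y-u\|$ and $\|x-z\|$ on $\Gamma_n(x)$. Let $\Gamma'_n(x)$ be a finite $\theta_n/(2M)$-net of $\Gamma_n(x)$ for the metric $\|z-z'\|+\|s-s'\|$.

(b) If all values of $A$ and of the $S_n$ are finite, one may instead take $\rho=\infty$, $\theta_n=0$ and $\Gamma'_n(x)=\Gamma_n(x)$.

In case (a), for $\|p-u\|\le\rho$ we have
$$|h_{z,s}(p)-h_{z',s'}(p)|\le2M(\|z-z'\|+\|s-s'\|).$$
So in both cases
$$\min_{(z,s)\in\Gamma'_n(x)}h_{z,s}(p)\le\theta_n\qquad(p\in\mathcal F,\ \|p-u\|\le\rho).\tag{3.2}$$

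**The trees.** Each node $\sigma$ has a depth $|\sigma|$ and a nonempty closed convex set $D_\sigma\subset C$. Put
$$x_\sigma=P_{D_\sigma}u,\qquad r_\sigma=\|x_\sigma-u\|,\qquad Q_\sigma=\{p\in C:\langle x_\sigma-p,u-x_\sigma\rangle\ge0\}.$$
The root has depth $0$ and set $C$. For a node $\sigma$ of depth $n$ and each $(z,s)\in\Gamma_n'(x_\sigma)$, form the set
$$\{p\in Q_\sigma:h_{z,s}(p)\le\theta_n\}\quad\text{in the hybrid tree},\tag{3.3}$$
$$\{p\in D_\sigma:h_{z,s}(p)\le\theta_n\}\quad\text{in the shrinking tree}.\tag{3.4}$$
If this set is nonempty and its distance from $u$ is at most $\rho$, it is the set $D_\tau$ of a child $\tau$ of $\sigma$. As in (1.2), the set (3.3) is $C$ cut by two affine inequalities.

**The iteration.** We keep a finite list of *open* nodes, which at first contains only the root. Step $k=0,1,2,\dots$ is as follows.

1. Select an open node $\sigma_k$ and put $x_k=x_{\sigma_k}$.
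2. *Expand* $\sigma_k$: replace it in the list by its children.
3. If the list is now empty, double $\rho$ and start again from the root of the tree for the new radius.

The *best-first rule* selects an open node with the least value of $r_\sigma$. No knowledge of $\delta$ is required.

**Lemma 3.1.** *Assume (H) and fix $\rho$. Both trees have the following properties.*

(i) *If $\tau$ is a child of $\sigma$, then*
$$\|x_\tau-x_\sigma\|^2\le r_\tau^2-r_\sigma^2.\tag{3.5}$$
*In the shrinking tree this holds for every descendant $\tau$ of $\sigma$.*

(ii) *If $\rho\ge\delta$, there is an infinite branch on which $r_\sigma\le\delta$.*

(iii) *Let $\tau_j$ be a child of $\sigma_j$. Suppose that $n_j=|\sigma_j|\to\infty$, that $\{r_{\tau_j}\}$ is bounded, and that $r_{\tau_j}-r_{\sigma_j}\to0$. Then*
$$d(x_{\sigma_j},S_{n_j}x_{\sigma_j})\to0,\qquad d(x_{\sigma_j},G_{\lambda_{n_j}}x_{\sigma_j})\to0.$$

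*Proof.* (i) By (2.1), $D_\sigma\subset Q_\sigma$. Thus $x_\tau\in Q_\sigma$ in all the stated cases, and
$$r_\tau^2=r_\sigma^2+\|x_\tau-x_\sigma\|^2+2\langle x_\tau-x_\sigma,x_\sigma-u\rangle\ge r_\sigma^2+\|x_\tau-x_\sigma\|^2.$$

(ii) Fix $p\in\mathcal N$. It belongs to the set of the root. If $p\in D_\sigma$, then (3.2) and $D_\sigma\subset Q_\sigma$ give a child $\tau$ with $p\in D_\tau$. Along the resulting branch, $r_\sigma\le\|p-u\|=\delta$.

(iii) Write $v_j=x_{\sigma_j}$, and let $z_j,s_j,y_j$ be the points defining $\tau_j$. Since $x_{\tau_j}\in D_{\tau_j}$, part (i) gives
$$\|y_j-x_{\tau_j}\|^2+\mu(1-c)\|v_j-z_j\|^2\le\|v_j-x_{\tau_j}\|^2+\theta_{n_j}\to0.$$
Hence $\|v_j-s_j\|\le\|v_j-y_j\|/(1-c)\to0$. If $\mu>0$, we also obtain $\|v_j-z_j\|\to0$.

If $\mu=0$, then $\Gamma_{n_j}(v_j)$ consists of a single pair. So (3.1) holds for this pair and a fixed $p\in\mathcal F$, and again
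$$\mu_0\|v_j-z_j\|^2\le\|v_j-p\|^2-\|s_j-p\|^2\le2\|v_j-p\|\,\|v_j-s_j\|\to0.$$

The assertion now follows from
$$d(v_j,G_{\lambda_{n_j}}v_j)\le\|v_j-z_j\|,\qquad d(v_j,S_{n_j}v_j)\le\|v_j-s_j\|+\|z_j-v_j\|.\qquad\square$$

### 3.1. The Hybrid Method

**Theorem 3.2.** *Assume (H) and (U), and let $u\in H$. Let $\{x_k\}$ be generated from the hybrid tree (3.3) by the best-first rule. Then there are only finitely many restarts, and*
$$d(x_k,\mathcal N)\to0.$$
*In particular, if $\mathcal F$ has a unique point nearest to $u$, then $\{x_k\}$ converges strongly to that point. This is the case for all $u$ in a dense $G_\delta$ subset of $H$, and for every $u$ when $\mathcal F$ is convex.*

*Proof.* In Steps 1 and 2 the radius $\rho$ is fixed. Write $\sigma^{(l)}$ for the ancestor of $\sigma$ of depth $|\sigma|-l$.

*Step 1. Let $\tau_j$ be nodes with $n_j=|\tau_j|\to\infty$ and $\{r_{\tau_j}\}$ bounded. Suppose that*
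$$r_{\tau_j}-r_{\tau_j^{(l)}}\to0\quad\text{for each fixed }l\ge1.\tag{3.6}$$
*Then every weak cluster point of $\{x_{\tau_j}\}$ lies in $\mathcal F$.*

We may assume that $x_{\tau_j}\rightharpoonup q$. Fix $l\ge1$. Applying (3.5) to the $l$ edges from $\tau_j^{(l)}$ to $\tau_j$ gives $\|x_{\tau_j}-x_{\tau_j^{(l)}}\|\to0$. Apply Lemma 3.1(iii) to $\tau_j^{(l)}$ and its child $\tau_j^{(l-1)}$, and then use (2.2). This yields
$$d(x_{\tau_j},S_{n_j-l}x_{\tau_j})\to0.$$
By (U), $q\in\bigcap_nF(S_n)$.

The points $x_{\tau_j^{(1)}}$ also converge weakly to $q$. So Lemma 3.1(iii) and Lemma 2.2(iii) give $q\in VI(C,A)$.

*Step 2. For each $R<\delta$, only finitely many nodes satisfy $r_\sigma\le R$.*

By (3.5), the set of these nodes is closed under taking ancestors. If it were infinite, König's lemma would give an infinite branch in it. The radii on this branch are nondecreasing and bounded, so (3.6) holds. By Step 1, a weak cluster point $q$ of the points on the branch belongs to $\mathcal F$. But $\|q-u\|\le R<\delta$, a contradiction.

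*Step 3. The restarts cease.*

If $\rho<\delta$, Step 2 with $R=\rho$ shows that the tree is finite. A restart therefore occurs after finitely many steps. After finitely many doublings we reach $\rho\ge\delta$.

From then on, the first unexpanded node of the branch in Lemma 3.1(ii) is always open. So the list is never empty, and the best-first rule gives $r_{\sigma_k}\le\delta$.

*Step 4. Convergence.*

After the last restart the selected nodes are distinct. Each level of the tree is finite, so $|\sigma_k|\to\infty$. By Step 2 and the bound $r_{\sigma_k^{(l)}}\le r_{\sigma_k}\le\delta$,
$$r_{\sigma_k^{(l)}}\to\delta\quad\text{for each fixed }l\ge0.$$
Hence Step 1 applies to $\{\sigma_k\}$, although these nodes need not lie on one branch.

Every subsequence of $\{x_k\}$ therefore has a further subsequence converging weakly to some $q\in\mathcal F$. We have
$$\delta\le\|q-u\|\le\lim_k\|x_k-u\|=\delta.$$
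Thus $q\in\mathcal N$, and this further subsequence converges strongly by the Kadec–Klee property. It follows that $d(x_k,\mathcal N)\to0$.

Finally, by Stechkin's theorem [20], the points having a unique nearest point in a given nonempty closed subset of $H$ form a set that contains a dense $G_\delta$. For a closed convex set, every point has this property. $\square$

**Corollary 3.3** (see [9, Theorem 3.1]). *Theorem 1.1 holds.*

*Proof.* Take $u=x_0$, $\mu=0$ and choice (b). The tree is then a single branch, and its points are exactly the iterates (1.2). Condition (U) holds by Lemma 2.3. The set $\mathcal F$ is convex, being an intersection of fixed point sets of single-valued nonexpansive mappings. $\square$

### 3.2. The Shrinking Projection Method

When $\mathcal N$ has several points, the best-first rule may move between them indefinitely. To obtain convergence for every anchor, we leave a subtree only when another one is better by a definite margin.

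For a node $\sigma$ created before step $k$, let $m_k(\sigma)$ be the least value of $r_\tau$ over the nodes $\tau$ that are open at the start of step $k$ and equal $\sigma$ or descend from it. If there is no such node, put $m_k(\sigma)=\infty$. Between restarts, $m_k(\sigma)$ is nondecreasing in $k$, by (3.5). If $\sigma$ has been expanded, $m_k(\sigma)$ is the minimum of $m_k$ over its children.

Fix $\varepsilon>0$ and numbers $\varepsilon_n>0$ with $\sum_n\varepsilon_n\le\varepsilon$. The *hysteresis rule* selects $\sigma_k$ by a walk from the root. At an expanded node $\sigma$ of depth $n$, the walk proceeds as follows.

- If $\sigma$ has a marked child $\tau$ with $m_k(\tau)\le m_k(\sigma)+\varepsilon_n$, move to $\tau$.
- Otherwise, put the mark of $\sigma$ on a child $\tau$ with $m_k(\tau)=m_k(\sigma)$, and move to that child.

Marks are kept from one step to the next, until a restart. The value of $m_k$ stays finite along the walk, so the walk ends at an open node. This node is $\sigma_k$. Summing the margins shows that, for every node $\sigma$ on the walk,
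$$m_k(\sigma)\le r_{\sigma_k}\le m_k(\sigma)+\sum_{i\ge|\sigma|}\varepsilon_i.\tag{3.7}$$

**Theorem 3.4.** *Assume (H) and (P), and let $u\in H$. Let $\{x_k\}$ be generated from the shrinking tree (3.4). Under either of the following rules there are only finitely many restarts.*

(i) *Under the best-first rule, $d(x_k,\mathcal N)\to0$.*

(ii) *Under the hysteresis rule, $\{x_k\}$ converges strongly to a point $q\in\mathcal F$ with*
$$\|q-u\|\le d(u,\mathcal F)+\varepsilon.$$

*Proof.* First consider any infinite branch $\tau_0,\tau_1,\dots$, with $|\tau_n|=n$, on which the radii are bounded. The radii converge. By Lemma 3.1(i), $\{x_{\tau_n}\}$ is a Cauchy sequence. Let $q$ be its limit. Lemma 3.1(iii) and (2.2) give $d(q,S_nq)\to0$. Lemma 3.1(iii) and Lemma 2.2(iii) give $q\in VI(C,A)$. By (P),
$$x_{\tau_n}\to q\in\mathcal F,\qquad r_{\tau_n}\uparrow\|q-u\|\ge\delta.\tag{3.8}$$

By (3.8) and König's lemma, the tree is finite if $\rho<\delta$. As in Step 3 above, the restarts cease once $\rho\ge\delta$. From then on there is always an open node of radius at most $\delta$. We consider only this final tree.

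(i) Take any subsequence of $\{\sigma_k\}$. Its nodes are distinct and have radii at most $\delta$. Since each node has finitely many children, we can choose inductively a branch $\{\tau_n\}$ such that each $\tau_n$ has infinitely many of these nodes as descendants.

Then $r_{\tau_n}\le\delta$. By (3.8), $r_{\tau_n}\to\delta$ and $x_{\tau_n}\to q\in\mathcal N$. Whenever $\sigma_k$ descends from $\tau_n$,
$$\|x_k-x_{\tau_n}\|^2\le\delta^2-r_{\tau_n}^2.$$
So $q$ is a strong cluster point of the chosen subsequence of $\{x_k\}$. This proves (i).

(ii) Applying (3.7) to the root gives $r_{\sigma_k}\le\delta+\varepsilon$. Hence $m_k\le\delta+\varepsilon$ at every node of the $k$th walk.

We claim that the mark of each node $\sigma$ moves only finitely often. Let $n=|\sigma|$. Suppose the mark is put on the child $\tau$ at step $k$ and is next removed from $\tau$ at step $k'$. Then
$$m_{k'}(\tau)>m_{k'}(\sigma)+\varepsilon_n\ge m_k(\sigma)+\varepsilon_n=m_k(\tau)+\varepsilon_n.$$
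So $m(\tau)$ increases by more than $\varepsilon_n$ between two occasions on which $\tau$ receives the mark. On each such occasion $m(\tau)\le\delta+\varepsilon$. Thus each of the finitely many children receives the mark only finitely often, and the claim follows.

If all sufficiently late walks pass through a node, then that node is eventually expanded and its mark eventually stays on one child. By induction there is an infinite branch $\{\tau_n\}$ such that, for each $n$, all sufficiently late walks pass through $\tau_n$. Its radii are at most $\delta+\varepsilon$. Let $q\in\mathcal F$ be its limit, as in (3.8), and put $r=\|q-u\|\le\delta+\varepsilon$.

Fix $n$, and let $k$ be so large that the $k$th walk passes through $\tau_n$. The first unexpanded node of the branch is open. It equals $\tau_n$ or descends from $\tau_n$, and its radius is at most $r$. Therefore $m_k(\tau_n)\le r$. By (3.7) and Lemma 3.1(i),
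$$\|x_k-x_{\tau_n}\|^2\le\Big(r+\sum_{i\ge n}\varepsilon_i\Big)^2-r_{\tau_n}^2.$$
The right side does not depend on $k$ and tends to $0$ as $n\to\infty$. Since $x_{\tau_n}\to q$, we conclude that $x_k\to q$. $\square$

**Corollary 3.5** (see [9, Theorem 3.5]). *Assume (H) and (P), with $A$ and all the $S_n$ single-valued. Put $C_0=C$ and*
$$x_n=P_{C_n}u,\qquad C_{n+1}=\{p\in C_n:\|y_n-p\|\le\|x_n-p\|\},$$
*with $y_n$ as in (1.2). Then $x_n\to P_{\mathcal F}u$.*

*Proof.* Apply Theorem 3.4(i) with $\mu=0$ and choice (b). $\square$

### 3.3. Sharpness

Theorem 3.2 finds the nearest solution when it is unique. Theorem 3.4(ii) gives convergence for every anchor, with a tolerance. We now show that no deterministic method based on evaluations can both find the nearest solution when it is unique and always converge. We also show that compactness of the values cannot be weakened to weak compactness.

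Let $E$ be a Hilbert space and let $K\subset E$ be nonempty, bounded, closed and convex. Take $H=C=E\times\mathbb R$ and $u=0$. For a $1$-Lipschitz function $f:E\to[0,1]$ put
$$A(t,\eta)=(0,\eta),\qquad S_n(t,\eta)=K\times\{f(t)\}\quad(n\in\mathbb N).\tag{3.9}$$
The mapping $A$ is $1$-inverse-strongly monotone. The $S_n$ are nonexpansive for $\mathsf H$ and satisfy (P). If $K$ is compact, they satisfy (U) by Lemma 2.1. The solution set is
$$\mathcal F=(K\cap f^{-1}(0))\times\{0\}.$$

Evaluating the whole set $S_n(t,\eta)$ amounts to evaluating $f(t)$. Accordingly, a *method* is any rule which determines an output $x_n\in H$ and a query $t_n\in E$ from the earlier replies $f(t_0),\dots,f(t_{n-1})$. The rule need not be continuous or computable.

**Theorem 3.6.** (i) *Let $E=\mathbb R$ and $K=[-2,2]$. There is no method whose outputs converge for every problem (3.9) with $\mathcal F\ne\emptyset$, and converge to the nearest solution whenever it is unique.*

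(ii) *There are a separable $E$ and a bounded closed convex $K$ for which no method converges strongly to a point of $\mathcal F$ for every problem (3.9) with $\mathcal F\ne\emptyset$.*

*Proof.* Fix a method. After seeing $x_n$ and $t_n$, we shall choose a closed set $Z_n\subset Z_{n-1}$ with $t_n\notin Z_n$, where $Z_{-1}=K$. With the convention $d(t,\emptyset)=\infty$, put
$$g_n(t)=2^{-n-1}\min\big\{1,\ d(t,Z_n\cup\{t_0,\dots,t_{n-1}\})\big\}.$$
We give the reply $\sum_{i\le n}g_i(t_n)$.

The function $f=\sum_ig_i$ is $1$-Lipschitz with values in $[0,1]$. Since $g_i(t_n)=0$ for $i>n$, the replies are the true values of $f$. If a point is first queried at step $n$, then $g_n$ is positive there, so no queried point is a zero of $f$. It follows that $f^{-1}(0)=\bigcap_nZ_n$. Any such choice of sets therefore describes the run of the method on one fixed problem, with
$$\mathcal F=\Big(\bigcap_nZ_n\Big)\times\{0\}.$$

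(i) We maintain a sign $e\in\{-1,1\}$ and nondegenerate compact intervals $J,L\subset[1,2]$ with $\max J<\min L$. Let $\pi_n$ be the first coordinate of $x_n$. At step $n$ we do the following.

1. If $e\pi_n>1/2$, reverse $e$, and replace $J,L$ by two disjoint nondegenerate compact subintervals of $L$, in the same order.
2. In every case, shrink $J$ and $L$ to nondegenerate compact subintervals of at most half their lengths which omit $|t_n|$.
3. Put $Z_n=eJ\cup L\cup(-L)$.

The sets $Z_n$ are nested, compact and nonempty, so $\mathcal F\ne\emptyset$.

If $e$ is reversed infinitely often, then $\pi_n>1/2$ and $\pi_n<-1/2$ both occur infinitely often. So $\{x_n\}$ diverges.

Otherwise $e$ is eventually constant, and $\bigcap_nZ_n=\{ej,l,-l\}$ for some $1\le j<l$. The unique nearest solution is $(ej,0)$. But $e\pi_n\le1/2$ for all large $n$, so $\{x_n\}$ does not converge to it.

(ii) Let $\Sigma=\{\gamma_0,\gamma_1,\dots\}$ be the set of nonempty finite sequences of natural numbers. For $\Lambda\subset\Sigma$, let $[\Lambda]$ be the set of $\beta\in\mathbb N^{\mathbb N}$ whose initial segments $\beta|k$, $k\ge1$, all lie in $\Lambda$. The set
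$$\mathcal I=\{\Lambda:[\Lambda]\ne\emptyset\}$$
is not Borel in $\{0,1\}^\Sigma$. Indeed, the trees on $\mathbb N$ with an infinite branch form a complete analytic set, which is therefore not Borel [8, Theorem 27.1].

Let $E=\ell^2(\Sigma)\times\mathbb R$, and let $K$ be the product of the closed unit ball of $\ell^2(\Sigma)$ with $[0,1]$. Using the standard basis $\{e_\gamma\}$, put
$$\varphi(\beta)=\sum_{k\ge1}2^{-k}e_{\beta|k}.$$
Then $\|\varphi(\beta)\|^2=1/3$. If $k$ is the least index with $\beta|k\neq\beta'|k$, then $\|\varphi(\beta)-\varphi(\beta')\|=\sqrt{8/3}\,2^{-k}$. Up to a constant factor, $\varphi$ is thus an isometry on the complete metric space $\mathbb N^{\mathbb N}$. In particular it is injective and maps closed sets to closed sets.

Given $\Lambda$, let $Y_n$ be the closed set of all $\beta$ having no initial segment in $\{\gamma_0,\dots,\gamma_n\}\setminus\Lambda$. By a fixed rule, choose nested nondegenerate compact intervals $J_n\subset[0,1]$ such that $J_n$ omits the last coordinate of $t_n$. Put $Z_n=\varphi(Y_n)\times J_n$. Then
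$$\bigcap_nZ_n=\varphi([\Lambda])\times\bigcap_nJ_n.$$
So $\mathcal F\ne\emptyset$ exactly when $\Lambda\in\mathcal I$.

By induction, $x_n$, $t_n$ and $Z_n$ depend only on $\Lambda\cap\{\gamma_0,\dots,\gamma_n\}$. Hence the set
$$\mathcal B=\Big\{\Lambda:\{x_n\}\text{ is Cauchy and }\lim_nd(x_n,Z_m\times\{0\})=0\text{ for every }m\Big\}$$
is Borel. It consists exactly of those $\Lambda$ for which $\{x_n\}$ converges strongly to a point of $\mathcal F$. If the method succeeded on every solvable problem, we would have $\mathcal B=\mathcal I$, a contradiction. $\square$

## 4. Arbitrary Countable Families

In [9], general families are treated by means of $W$-mappings. Convex combinations of set-valued mappings can create new fixed points, so we use the familiar alternative of repeating each mapping with bounded gaps. Let $\nu(m)$ be the exponent of $2$ in the positive integer $m$.

**Theorem 4.1.** *Let $T_0,T_1,\dots:C\to\mathcal K(C)$ be nonexpansive and let $A:C\to\mathcal K(H)$ be weakly $\alpha$-inverse-strongly monotone. Suppose that*
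$$\mathcal F=\bigcap_iF(T_i)\cap VI(C,A)\ne\emptyset.$$
*Then $S_n=T_{\nu(n+1)}$ satisfies (U). Consequently, with parameters as in (H), all the conclusions of Theorems 3.2 and 3.4 hold for $\mathcal F$.*

*Proof.* Let $v_j,n_j,v$ be as in (U), and fix $i$. Any $2^{i+1}$ consecutive terms of $\{S_n\}$ include $T_i$. So, for large $j$,
$$d(v_j,T_iv_j)\le\max_{1\le l\le2^{i+1}}d(v_j,S_{n_j-l}v_j),$$
and the right side tends to $0$. Lemma 2.1 gives $v\in F(T_i)$. $\square$

## 5. Applications

### 5.1. Equilibrium Problems with Alternatives

Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Suppose also that $f$ is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. By [4, Lemma 2.12], its resolvent $J_f:H\to C$ is firmly nonexpansive, and its fixed point set is
$$EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}.$$

**Theorem 5.1.** *For each $i\in\mathbb N$ let $f_{i1},\dots,f_{im_i}$ be such bifunctions. Let $A:C\to\mathcal K(H)$ be weakly $\alpha$-inverse-strongly monotone, and suppose that*
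$$\mathcal F=VI(C,A)\cap\bigcap_i\bigcup_{j=1}^{m_i}EP(f_{ij})\ne\emptyset.$$
*Then Theorem 4.1 applies to this set, with $T_ix=\{J_{f_{ij}}x:1\le j\le m_i\}$.*

*Proof.* Matching the values with the same index $j$ shows that $T_i$ is nonexpansive. Its fixed point set is $\bigcup_jEP(f_{ij})$. $\square$

With metric projections in place of resolvents, the same argument covers every nonempty countable intersection of finite unions of closed convex subsets of $C$.

### 5.2. Maximal Monotone Operators

**Theorem 5.2.** *Let $B$ be maximal monotone on $H$ and let $V:H\to\mathcal K(H)$ be weakly $\beta$-inverse-strongly monotone. Suppose that $\mathcal F=\{x:0\in Bx+Vx\}\ne\emptyset$. Then Theorem 4.1 applies to this set, with $C=H$, $A=0$ and*
$$T_ix=\{(I+\beta B)^{-1}(x-\beta\xi):\xi\in Vx\}\qquad(i\in\mathbb N).$$

*Proof.* The resolvent of $B$ is everywhere defined and nonexpansive. So the proof of Lemma 2.2(i) shows that $T_i$ is compact-valued and nonexpansive. Moreover, $x\in T_ix$ exactly when $-\xi\in Bx$ for some $\xi\in Vx$. $\square$

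For a nonempty compact set $M$, the choice $V\equiv-M$ gives the problem of finding $x$ with $Bx\cap M\ne\emptyset$.

### 5.3. Strictly Pseudocontractive Mappings

**Theorem 5.3.** *Let $T:C\to\mathcal K(C)$ and $0\le\kappa<1$. Suppose that for all $x,x'\in C$ and $s\in Tx$ there is $s'\in Tx'$ with*
$$\|s-s'\|^2\le\|x-x'\|^2+\kappa\|(x-s)-(x'-s')\|^2.$$
*Let $T_i:C\to\mathcal K(C)$ be nonexpansive, with $\mathcal F=F(T)\cap\bigcap_iF(T_i)\ne\emptyset$. Then Theorem 4.1 applies to this set, with $A=I-T$ and $\alpha=(1-\kappa)/2$.*

*Proof.* With $\xi=x-s$ and $\xi'=x'-s'$, the displayed inequality is (1.1) for $\alpha=(1-\kappa)/2$. Clearly $F(T)\subset VI(C,A)$. Conversely, suppose that $s\in Tp$ and $\langle p-s,v-p\rangle\ge0$ for all $v\in C$. Taking $v=s$ gives $p=s$. Hence $VI(C,A)=F(T)$. $\square$
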